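\documentclass[abstract=true,10pt]{scrartcl}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\DSL}{\mathcal{D}^{LSL}}
\newcommand{\CSL}{\mathcal{C}^{LSL}}
\newcommand{\dl}{\,d\lambda}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{\LARGE On the star product of lower semilinear copulas as a pointwise product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Maislinger and Trutschnig proved that the family $\CSL$ of bivariate lower
semilinear (LSL) copulas is closed under the star product and that the iterates of each of
its members converge to an idempotent LSL copula, and they determined all idempotents in
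$\CSL$. We give a short proof of these results. An LSL copula with diagonal $\delta$ is
determined by the $[0,1]$-valued function $m_\delta(t)=-t^2(\delta(t)/t^2)'$, and one
application of the product rule shows that the star product multiplies these functions
pointwise. Iterating an LSL copula therefore amounts to taking powers of numbers in $[0,1]$.
The argument also yields all iterates in closed form, identifies their limit in terms of the
fixed points of $\delta$, and bounds the uniform distance to the limit.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords }} Copula, Lower semilinear copula, Markov product,
idempotent copula}

\section{Introduction}

Families of copulas generated by a single univariate function are attractive because
bivariate problems can often be restated in terms of that function. The lower semilinear
(LSL) copulas of Durante et al.\ (see \cite{DKMS}) form such a family, generated by their
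diagonals. Write $\mathcal{D}$ for the set of diagonals of bivariate copulas, put
\[
\varphi_\delta(t):=\frac{\delta(t)}{t},\qquad \eta_\delta(t):=\frac{\delta(t)}{t^2}
\qquad (t\in(0,1])
\]
for $\delta\in\mathcal{D}$, and let
\[
\DSL:=\{\delta\in\mathcal{D}:\ \varphi_\delta\text{ is non-decreasing and }
\eta_\delta\text{ is non-increasing}\}.
\]
The family $\CSL$ of LSL copulas consists of the copulas
\begin{equation}\label{eq:S}
S_\delta(x,y)=xy\,\eta_\delta(x\vee y),\qquad x,y\in(0,1],
\end{equation}
with $\delta\in\DSL$, where $x\vee y:=\max\{x,y\}$.

In 2024 Maislinger and Trutschnig (see \cite{MT}) discovered that $\CSL$ is well adapted to
the star product (or Markov product) of Darsow et al.\ \cite{DNO}. Their main result,
Theorems 4.1, 4.5 and 4.7 in \cite{MT}, has three parts:
\begin{itemize}
\item[(A)] For $\delta_1,\delta_2\in\DSL$ the product $S_{\delta_1}*S_{\delta_2}$ belongs to
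$\CSL$, and it is given by an explicit integral formula (equation \eqref{eq:MT} below).
\item[(B)] For $\delta\in\DSL$ the iterates $S_\delta^{*n}$ converge uniformly to an
idempotent LSL copula.
\item[(C)] The idempotent LSL copulas are exactly the copulas
$S_{u_a}(x,y)=xy/(x\vee y\vee a)$ with $a\in[0,1]$.
\end{itemize}
In \cite{MT} each part has its own argument. For (A) the Markov kernel of $S_\delta$ is
inserted into the star product and the integral is evaluated over three intervals. For (B) a
separate estimate shows that the iterates decrease, compactness of $\DSL$ places the limit in
the class, and a theorem on Ces\`aro averages of iterates from \cite{Tr} shows that it is
idempotent. Part (C) is obtained by analyzing when equality holds in the estimate. Later
papers (see \cite{DFT,FLS}) quote (A) from \cite{MT}, and we know of no other proof.

Here we derive all three parts from one identity. To each $\delta\in\DSL$ we attach the
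function $m_\delta(t):=-t^2\eta_\delta'(t)$, which we call its multiplier. It takes values in
$[0,1]$ and determines $\delta$. The product rule of calculus shows that
$S_{\delta_1}*S_{\delta_2}$ is the LSL copula with multiplier
\[
m_{\delta_1}\,m_{\delta_2}.
\]
So $S_\delta^{*n}$ has multiplier $m_\delta^n$. These powers decrease almost everywhere to the
indicator function of an interval $(a,1]$, which is the multiplier of $S_{u_a}$. This gives
(B) and (C) at once, without Markov kernels, compactness, ergodic theory or an analysis of
equality cases. It also shows that the limit in (B) is $S_{u_a}$ with
$a=\inf\{t\in(0,1]:\delta(t)=t\}$, and it provides an error bound.

The ingredients have precedents. Integral representations of the type \eqref{eq:rep} below
occur in Cuadras' continuous diagonal expansions of Cuadras--Aug\'e and related copulas (see
\cite{Cu}), where the weight is interpreted as a function of canonical correlations. The
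multiplication rule is a continuous counterpart of the familiar fact that iterating a symmetric
copula with square integrable density raises its eigenvalues to powers (see, e.g., \cite{Lo}).
Finally, Lemma \ref{lem:key} is a form of the classical isometry property of the Hardy
averaging operator, which goes back to Brown et al.\ \cite{BHS}. Our contribution is to
combine these ideas into a proof of (A)--(C); no result from \cite{BHS,Cu,Lo,MT} is used in it.
The second part of \cite{MT}, on Kendall's $\tau$ and Spearman's $\rho$, is independent of
(A)--(C) and is not treated here. The conjecture made there was confirmed by Fuchs et al.\
in \cite{FLS}.

Section 2 fixes notation and states the two standard facts we rely on. Section 3 introduces
multipliers and computes them for two parametric families. Section 4 proves (A), (B) and (C),
in this order, and ends with a short proof of the result on Marshall--Olkin copulas
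from \cite{MT}.

\section{Notation and preliminaries}

We write $\lambda$ for the Lebesgue measure on $[0,1]$, $\Pi$ and $M$ for the product and the
minimum copula, and $d_\infty$ for the uniform distance of copulas. Since every copula
vanishes where $xy=0$, formulas for copulas are stated for $x,y\in(0,1]$ only. Relations
involving derivatives are understood to hold $\lambda$-almost everywhere.

The set $\mathcal{D}$ consists of the non-decreasing, $2$-Lipschitz functions
$\delta:[0,1]\to[0,1]$ with $\delta(1)=1$ and $\delta(t)\le t$ for all $t$. In particular
$\varphi_\delta\le1$, $\varphi_\delta(1)=\eta_\delta(1)=1$, and $\varphi_\delta,\eta_\delta$
are Lipschitz continuous on $[\varepsilon,1]$ for every $\varepsilon\in(0,1)$.

By definition, a copula $C$ is lower semilinear if $t\mapsto C(t,x)$ and $t\mapsto C(x,t)$ are
linear on $[0,x]$ for each $x\in(0,1]$. The star product of two copulas $A,B$ is
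\[
(A*B)(x,y):=\int_{[0,1]}\partial_2A(x,s)\,\partial_1B(s,y)\dl(s).
\]
Iterates are defined by $A^{*1}:=A$ and $A^{*(n+1)}:=A^{*n}*A$, and $A$ is idempotent if
$A*A=A$. We use the following two facts, which also underlie the statements in \cite{MT}.
\begin{itemize}
\item[(F1)] The LSL copulas are precisely the functions $S_\delta$ in \eqref{eq:S} with
$\delta\in\DSL$ (see \cite{DKMS}).
\item[(F2)] The star product of two copulas is a copula (see \cite[Theorem 2.1]{DNO}).
\end{itemize}

\section{Multipliers of LSL copulas and two examples}

For $\delta\in\DSL$ we define the \emph{multiplier} of $\delta$, and of $S_\delta$, by
\begin{equation}\label{eq:m}
m_\delta(t):=-t^2\eta_\delta'(t)=\varphi_\delta(t)-t\,\varphi_\delta'(t).
\end{equation}
The two expressions agree because $\eta_\delta(t)=\varphi_\delta(t)/t$.

\begin{Lemma}\label{lem:m}
For every $\delta\in\DSL$ we have $0\le m_\delta\le\varphi_\delta\le1$ and
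\begin{equation}\label{eq:rep}
S_\delta(x,y)=xy\bigg(1+\int_{[x\vee y,1]}\frac{m_\delta(t)}{t^2}\dl(t)\bigg),
\qquad x,y\in(0,1].
\end{equation}
In particular, $m_\delta$ determines $S_\delta$.
\end{Lemma}

\begin{proof}
The bounds follow from \eqref{eq:m}, since $\eta_\delta'\le0\le\varphi_\delta'$. As
$\eta_\delta$ is Lipschitz continuous on $[x\vee y,1]$ with $\eta_\delta(1)=1$, the bracket in
\eqref{eq:rep} equals $\eta_\delta(x\vee y)$.
\end{proof}

\begin{example}\label{ex:m}
(i) For $a\in[0,1]$ let $u_a(0):=0$ and $u_a(t):=t^2/(t\vee a)$ for $t\in(0,1]$. Then
$u_a\in\DSL$, with $S_{u_0}=M$ and $S_{u_1}=\Pi$. From $\eta_{u_a}(t)=1/(t\vee a)$ we get
\[
m_{u_a}=\mathbf{1}_{(a,1]}.
\]
(ii) For $\theta\in[0,1]$ the Cuadras--Aug\'e copula is the LSL copula with diagonal
$\delta(t)=t^{2-\theta}$. Here $\eta_\delta(t)=t^{-\theta}$, so
$m_\delta(t)=\theta\,t^{1-\theta}$.
\end{example}

\section{The star product of LSL copulas}

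The only computation we need is the following one.

\begin{Lemma}\label{lem:key}
Let $A,B$ be copulas and $x,y\in(0,1]$. Suppose that $A(x,s)=xsF(s)$ and $B(s,y)=ysG(s)$ for
all $s\in[0,1]$, where $F,G:[0,1]\to\mathbb{R}$ are Lipschitz continuous. Then
\[
(A*B)(x,y)=xy\bigg(1+\int_{[0,1]}s^2F'(s)\,G'(s)\dl(s)\bigg).
\]
\end{Lemma}

\begin{proof}
By the product rule,
\begin{equation}\label{eq:product}
(sF)'\,(sG)'=(F+sF')(G+sG')=(sFG)'+s^2F'G'.
\end{equation}
Integrate over $[0,1]$ and multiply by $xy$. The left-hand side gives $(A*B)(x,y)$, and
$(sFG)'$ has integral $F(1)G(1)=1$ because $A(x,1)=x$ and $B(1,y)=y$.
\end{proof}

Part (A) is now immediate.

\begin{Theorem}\label{thm:product}
Let $\delta_1,\delta_2\in\DSL$. Then $S_{\delta_1}*S_{\delta_2}$ is an LSL copula, and its
diagonal $\delta_1*\delta_2\in\DSL$ satisfies
\begin{equation}\label{eq:mult}
m_{\delta_1*\delta_2}=m_{\delta_1}\,m_{\delta_2}.
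\end{equation}
\end{Theorem}

\begin{proof}
Fix $x,y\in(0,1]$. By \eqref{eq:S}, Lemma \ref{lem:key} applies with
$F(s):=\eta_{\delta_1}(x\vee s)$ and $G(s):=\eta_{\delta_2}(s\vee y)$. For $s<x\vee y$ one of
$F',G'$ vanishes, and for $s>x\vee y$ we have
$s^2F'(s)G'(s)=m_{\delta_1}(s)m_{\delta_2}(s)/s^2$. Hence
\begin{equation}\label{eq:h}
(S_{\delta_1}*S_{\delta_2})(x,y)=xy\,h(x\vee y),\qquad
h(z):=1+\int_{[z,1]}\frac{m_{\delta_1}(s)\,m_{\delta_2}(s)}{s^2}\dl(s).
\end{equation}
The left-hand side is a copula by (F2), and a copula of this form is lower semilinear by
definition. By (F1) its diagonal $\delta_1*\delta_2$ lies in $\DSL$. Since
$\eta_{\delta_1*\delta_2}=h$, differentiating $h$ gives \eqref{eq:mult}.
\end{proof}

\begin{remark}
Formula \eqref{eq:h} is equivalent to the one in \cite[Theorem 4.1]{MT}. Indeed, integrating
\eqref{eq:product} with $F=\eta_{\delta_1}$ and $G=\eta_{\delta_2}$ over $[z,1]$ gives
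\[
\int_{[z,1]}\varphi_{\delta_1}'\varphi_{\delta_2}'\dl=h(z)-\frac{\delta_1(z)\delta_2(z)}{z^3},
\]
so that, with $z=x\vee y$,
\begin{equation}\label{eq:MT}
(S_{\delta_1}*S_{\delta_2})(x,y)=\frac{\min\{x,y\}}{z^2}\,\delta_1(z)\delta_2(z)
+xy\int_{[z,1]}\varphi_{\delta_1}'\varphi_{\delta_2}'\dl.
\end{equation}
By Lemma \ref{lem:m}, equation \eqref{eq:mult} also shows that the star product is commutative
on $\CSL$ and that $\delta_1*\delta_2\le\min\{\delta_1,\delta_2\}$, which is
\cite[Lemma 4.4]{MT}.
\end{remark}

We turn to the iterates and prove (B) and (C) together.

\begin{Theorem}\label{thm:limit}
Let $\delta\in\DSL$ and $a:=\inf\{t\in(0,1]:\delta(t)=t\}$. Then $S_\delta^{*n}$ is the LSL
copula with multiplier $m_\delta^n$ for every $n\in\N$, and
\begin{equation}\label{eq:bound}
d_\infty\big(S_\delta^{*n},S_{u_a}\big)\le\int_{(0,a)}m_\delta^n\dl\longrightarrow0
\qquad(n\to\infty).
\end{equation}
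In particular, the diagonals $\delta^{*n}$ of $S_\delta^{*n}$ converge uniformly to $u_a$.
The limit $S_{u_a}$ is idempotent, and the idempotent LSL copulas are exactly the copulas
$S_{u_b}$ with $b\in[0,1]$.
\end{Theorem}

\begin{proof}
The first assertion follows from Theorem \ref{thm:product} by induction. Since
$\varphi_\delta$ is non-decreasing and at most $1$, we have $\varphi_\delta=1$ on $(a,1]$ and
$\varphi_\delta<1$ on $(0,a)$. So \eqref{eq:m} and Lemma \ref{lem:m} give
\[
m_\delta=1\ \text{ on }(a,1],\qquad 0\le m_\delta<1\ \text{ on }(0,a).
\]
Thus $m_\delta^n-m_{u_a}=m_\delta^n\mathbf{1}_{(0,a)}$. Using \eqref{eq:rep}, and $xy\le t^2$
for $t\ge x\vee y$, we obtain
\[
0\le S_\delta^{*n}(x,y)-S_{u_a}(x,y)
=\int_{[x\vee y,1]}\frac{xy}{t^2}\,m_\delta(t)^n\,\mathbf{1}_{(0,a)}(t)\dl(t)
\le\int_{(0,a)}m_\delta^n\dl .
\]
The last integral tends to $0$ by dominated convergence, which proves \eqref{eq:bound}.

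Every $S_{u_b}$ is idempotent, because its multiplier $\mathbf{1}_{(b,1]}$ equals its own
square. Conversely, if $S_\delta$ is idempotent, then $S_\delta^{*n}=S_\delta$ for all $n$, and
\eqref{eq:bound} gives $S_\delta=S_{u_a}$.
\end{proof}

This completes the proof of (A), (B) and (C).

\begin{example}
For the Cuadras--Aug\'e copula of Example \ref{ex:m} with $\theta\in[0,1)$ we have $a=1$.
Therefore
\[
S_\delta^{*n}(x,y)=xy\bigg(1+\theta^n\int_{[x\vee y,1]}t^{\,n(1-\theta)-2}\dl(t)\bigg),
\qquad
d_\infty(S_\delta^{*n},\Pi)\le\frac{\theta^n}{1+n(1-\theta)}.
\]
\end{example}

\begin{remark}
Two interpretations may be helpful, although neither is needed above. First,
$m_\delta(t)=2\delta(t)/t-\delta'(t)$ is the mass that the Markov kernel of $S_\delta$, as
given in \cite[Theorem 3.1]{MT}, started at $t$, puts on the point $t$. So \eqref{eq:mult}
says that these holding probabilities multiply. Second, consider the Hardy operator
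$Hf(s):=\frac1s\int_{[0,s]}f\dl$. For $f=(sF)'$ we have $f-Hf=sF'$, and integrating
\eqref{eq:product} gives, with $g=(sG)'$,
\[
\int_{[0,1]}fg\dl=\int_{[0,1]}f\dl\int_{[0,1]}g\dl+\int_{[0,1]}(f-Hf)(g-Hg)\dl .
\]
This is the isometry property mentioned in the introduction.
\end{remark}

Lemma \ref{lem:key} does not require the factors to be lower semilinear, and it also gives the
remaining result on star products in \cite{MT}. It concerns the Marshall--Olkin copulas
$M_{\alpha,\beta}(x,y)=\min\{x^{1-\alpha}y,\,xy^{1-\beta}\}$ and is deduced in \cite{MT} from
a previously known formula for the product.

\begin{Theorem}[{\cite[Theorem 4.8]{MT}}]
For all $\alpha,\beta\in[0,1]$ the copula $M_{\beta,\alpha}*M_{\alpha,\beta}$ is lower
semilinear.
\end{Theorem}

\begin{proof}
If $\alpha=0$, both factors and their product equal $\Pi$. Otherwise put
$\gamma:=\beta/\alpha$. For $x,y\in(0,1]$ and $s\in[0,1]$ we have
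\[
M_{\beta,\alpha}(x,s)=xs\,(x^\gamma\vee s)^{-\alpha},\qquad
M_{\alpha,\beta}(s,y)=ys\,(s\vee y^\gamma)^{-\alpha}.
\]
Lemma \ref{lem:key} yields
\[
(M_{\beta,\alpha}*M_{\alpha,\beta})(x,y)
=xy\bigg(1+\alpha^2\int_{[(x\vee y)^\gamma,1]}s^{-2\alpha}\dl(s)\bigg),
\]
and the bracket depends on $x\vee y$ only.
\end{proof}

\end{document}
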